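# Sharp sparsity thresholds for robust nearest shrunken centroids classification of heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust nearest shrunken centroids classifier (RNSC) of Ren and Mai estimates a Huber-loss centroid rule from $n$ observations on $p$ predictors, $q$ of which are relevant. Its prediction guarantee under fourth moments requires $q^{5/2}\log p=o(n)$. We determine how large $q$ can be. Because Huber scores can tie, moment conditions alone do not suffice for any method. Under the margin inequality on which the original proof rests, and with arbitrary dependence, a debiased classifier disagrees with the population rule with probability $O(q/\sqrt n)$. If the relevant coordinates are independent, or have a well-conditioned Gaussian copula, no margin condition is needed. For two classes, a fixed signal size, a Huber parameter above one and $q\gtrsim\log n$, the same classifier then has rate $n^{-1/2}+\sqrt q\,(n\log n)^{-3/2}$. Both rates are minimax optimal, so the exact thresholds are $q=o(\sqrt n)$ and $q=o((n\log n)^3)$.

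**MSC2020 subject classifications:** Primary 62H30; secondary 62C20.

**Keywords and phrases:** Bias correction, heavy tails, Huber loss, minimax rate, nearest shrunken centroids.

## 1. Introduction

The nearest shrunken centroids classifier [20] compares an observation with thresholded class means in a standardized squared distance. Ren and Mai [19] adapted it to heavy-tailed data by using the Huber loss [13] in the estimates and in the distance. Their main prediction result, Theorem 2 of [19], concerns the probability that this classifier, RNSC, disagrees with its population version. With four moments and $q$ relevant predictors, the bound is of order $q(\log p/n)^{2/5}$.

That bound vanishes only if $q^{5/2}\log p=o(n)$, whereas $q\log p=o(n)$ suffices for Gaussian noise [3, 19]. Ren and Mai attribute the gap to the heavy tails of the test point. There is also a second difficulty. Their proof needs the difference of two Huber scores to be rarely close to zero, and this does not follow from their assumptions.

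We settle both matters with a debiased classifier, DRNSC, and matching lower bounds. If the missing margin inequality is assumed, the minimax rate is $q/\sqrt n$. If instead the relevant coordinates are weakly dependent, with arbitrary heavy-tailed and skewed marginals, the rate is $n^{-1/2}+\sqrt q\,(n\log n)^{-3/2}$. The number of relevant predictors may then exceed $n^3$. In this second setting we also show that RNSC itself is consistent under the Gaussian sparsity condition, provided $q\to\infty$.

Optimality theory for sparse classification has mostly addressed other targets. Classification boundaries and excess risks for Gaussian or light-tailed noise are found in [14, 5]. Robust methods include median-based rules [12] and the rules for elliptical distributions surveyed in [10]. The bias of a squared-distance score is removed by U-statistics in [1]. We know of no result after [19] on estimating the Huber rule, whose score is neither polynomial nor smooth in the parameters.

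Our construction borrows from functional estimation. Taylor expansions with unbiasedly estimated terms are developed in [23, 16, 6], and truncation in the frequency domain is used in [22]. The closest technique is that of Zhou, Li and Zhang [23], who treat nonsmooth additive functionals under non-Gaussian noise. Logarithmic gains from polynomial approximation, and lower bounds by moment matching, come from [17, 4]; see also [15, 21, 7]. The problem here is to estimate the sign of an additive score at a random point. This calls for a bias bound that exploits the randomness of the test point, an anti-concentration inequality at a random level, and priors that move the decision.

Section 2 defines the classifiers, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. The robust nearest shrunken centroids method

We observe $n$ independent copies of $(Y,\mathbf X)\in\{1,\dots,K\}\times\mathbb R^p$, where $K$ is fixed, $n\ge3$, and
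$$\Pr(Y=k)=\pi_k,\qquad \mathbf X=\boldsymbol\mu_Y+\boldsymbol\varepsilon .$$
The noise is independent of $Y$. Its coordinate $\varepsilon_j$ has mean zero, variance $\sigma_j^2$ and density $g_j$. The test point $(Y_*,\mathbf X_*)$ is a further independent copy. Class $k$ has $n_k$ observations, and $\hat\pi_k=n_k/n$.

Write $f_h(z)=z^2-(|z|-h)_+^2$ for the Huber loss and $\psi_h=f_h'/2$. The population rule is
$$\delta_h(\mathbf x)=\arg\min_k\rho_k(\mathbf x),\qquad \rho_k(\mathbf x)=\sum_{j=1}^pf_h\Big(\frac{x_j-\mu_{jk}}{\sigma_j}\Big)-2\log\pi_k, \tag{1}$$
with ties broken in any way.

The Huber estimator with parameter $H$ of a sample $(z_i)$ minimizes $\sum_if_H(z_i-\alpha)$ over $\alpha$. Let $\tilde\mu_{jk}$ and $\tilde Q_{jk}$ be these estimators for $X_j$ and $X_j^2$ in class $k$, and put
$$\tilde\mu_j=\sum_k\hat\pi_k\tilde\mu_{jk},\qquad \tilde\sigma_j^2=\sum_k\hat\pi_k(\tilde Q_{jk}-\tilde\mu_{jk}^2).$$
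RNSC soft-thresholds $\tilde\mu_{jk}-\tilde\mu_j$ at level $\Lambda\tilde\sigma_j(1/n_k-1/n)^{1/2}$ and adds $\tilde\mu_j$ back, which gives $\hat\mu_{jk}$. Substituting $\hat\mu_{jk},\tilde\sigma_j,\hat\pi_k$ in (1) yields the classifier $\hat\delta_h$.

### 2.2. The debiased classifier

Small biases in the coordinates of a plug-in score can accumulate. We therefore estimate each summand of the score directly. For $\theta\in\mathbb R^3$ with $\theta_3=\sigma^2>0$, let
$$s(x;\theta)=f_h\Big(\frac{x-\theta_1}{\sigma}\Big)-f_h\Big(\frac{x-\theta_2}{\sigma}\Big)=\frac2\sigma\int_{\theta_1}^{\theta_2}\psi_h\Big(\frac{x-y}{\sigma}\Big)dy. \tag{2}$$
Fix $k<l$, and suppress this pair in the notation where possible. With $\mathcal D_{kl}=\{j:\mu_{jk}\ne\mu_{jl}\}$ and $\boldsymbol\theta_j=(\mu_{jk},\mu_{jl},\sigma_j^2)$,
$$S_{kl}(\mathbf x):=\rho_k(\mathbf x)-\rho_l(\mathbf x)=\sum_{j\in\mathcal D_{kl}}s(x_j;\boldsymbol\theta_j)-2\log(\pi_k/\pi_l).$$
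The constants $\zeta,u,U,\kappa$ below are the bounds in Section 3, and $v=U+2\kappa+2\zeta U$.

*Selection.* Compute $\tilde\mu_{jk}$ with $H=v^2/\epsilon_1$, and set $\hat{\mathcal D}_{kl}=\{j:|\tilde\mu_{jk}-\tilde\mu_{jl}|\ge8\epsilon_1\}$.

*Splitting.* Let $m=\lfloor\min_kn_k/4\rfloor$, and let $\mathbf X^{k,i}$ be the $i$th observation in class $k$. Define
$$W_{ij}=\Big(X_j^{k,2i},\ X_j^{l,2i},\ \tfrac12(X_j^{k,2i}-X_j^{k,2i-1})^2\Big),\qquad 1\le i\le2m.$$
Given the labels, these vectors are i.i.d. in $i$ with mean $\boldsymbol\theta_j$. The pilot $\tilde{\boldsymbol\theta}_j$ is the coordinatewise Huber estimator, with parameter $v^2/\epsilon_2$, of those with $i>m$. The others give the tensors
$$\mathcal U_{jr}=\frac{(m-r)!}{m!}\sum_{i_1,\dots,i_r\le m\text{ distinct}}(W_{i_1j}-\tilde{\boldsymbol\theta}_j)\otimes\cdots\otimes(W_{i_rj}-\tilde{\boldsymbol\theta}_j),\qquad\mathcal U_{j0}=1.$$

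*Smoothing.* Let $\Theta=[-\zeta,\zeta]^2\times[u^2,U^2]$ and $\Theta'=[-\zeta-1,\zeta+1]^2\times[u^2/4,4U^2]$. Fix a smooth function $\omega$ that equals one on $\Theta$ and is supported in the interior of $\Theta'$. Fix a real Schwartz function $J$ on $\mathbb R^3$ whose Fourier transform $\int J(y)e^{-iz^Ty}dy$ equals one near zero and vanishes outside the unit ball. With $J_b=b^{-3}J(\cdot/b)$, put
$$\bar s(x;\theta)=\omega(\theta)s(x;\theta),\qquad s_b(x;\cdot)=\bar s(x;\cdot)*J_b .$$

*Classification.* With derivatives taken in $\theta$, define
$$T_j(x)=\sum_{r=0}^L\frac1{r!}\big\langle\nabla^rs_b(x;\tilde{\boldsymbol\theta}_j),\mathcal U_{jr}\big\rangle,\qquad \hat S_{kl}(\mathbf x)=\sum_{j\in\hat{\mathcal D}_{kl}}T_j(x_j)-2\log\frac{\hat\pi_k}{\hat\pi_l},$$
and $\hat S_{lk}=-\hat S_{kl}$. The DRNSC classifier $\check\delta_h$ returns the class $k$ for which $\hat S_{kl}(\mathbf x)<0$ for all $l\ne k$. If there is no such class, or if $m<L$, it returns class 1.

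### 2.3. Choice of tuning parameters

For a small fixed $\gamma>0$, we take
$$\epsilon_1=v\sqrt{\frac{\log(pn)}m},\qquad\epsilon_2=v\sqrt{\frac{5\log n}m},\qquad L=\lceil\log n\rceil,\qquad b=\frac1{\gamma\sqrt{n\log n}} .$$
These choices do not involve the sparsity, the signal size or the dependence structure.

## 3. Theoretical results

Let $\mathcal D=\bigcup_{k<l}\mathcal D_{kl}$, $q=|\mathcal D|\ge1$ and $q_0=\min_{k<l}|\mathcal D_{kl}|$. Thus $q_0=q$ for two classes. Let $N_0$ be the smallest nonzero value of $|\mu_{jk}-\mu_{jl}|$. We use the five assumptions of [19], for all $j$ and $k$:

- **(A1)** $|\mu_{jk}|\le\zeta$.
- **(A2)** $0<u\le\sigma_j\le U$.
- **(A3)** $0<c_1<\pi_k<c_2<1$.
- **(A4)** $g_j\le V$.
- **(A5)** $\mathrm E\varepsilon_j^4\le\kappa^2$.

For prediction we add **either one** of the following.

- **(A6)** For some $M\ge1$, $\Pr(|S_{kl}(\mathbf X_*)|\le t)\le Mt$ for all $t\ge0$ and $k<l$.
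- **(A7)** The vector $(\varepsilon_j)_{j\in\mathcal D}$ has a Gaussian copula whose correlation matrix $R$ has eigenvalues in $[1/\lambda,\lambda]$.

Assumption (A6) is a margin condition in the sense of [18], and allows any dependence. The proof of Theorem 2 in [19] uses an inequality of this form. Assumption (A7) includes independence, and does not restrict the marginal laws or the irrelevant predictors. With (A7) we require $h>h_0$, where $h_0=1$ if $K=2$ and $h_0=1+2\zeta/u$ otherwise.

The positive constants $C$ and $c$ may change between appearances. They depend only on $K,h,\gamma$, the fixed functions $\omega,J$, the constants in (A1)–(A5), and $\lambda$ when (A7) is assumed. For a classifier $\hat\delta$, write
$$\mathcal R(\hat\delta)=\Pr\big(\hat\delta(\mathbf X_*)\ne\delta_h(\mathbf X_*)\big),\qquad r_n=\frac1{\sqrt n}+\frac{\sqrt q}{(n\log n)^{3/2}} .$$
The disagreement probability conditional on the training data, which is studied in [19], tends to zero in probability exactly when $\mathcal R(\hat\delta)\to0$.

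**Theorem 1.** *Suppose (A1)–(A5) hold. There are constants $C_0\ge1$ and $\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and*
$$N_0\ge C_0\sqrt{\log(pn)/n}, \tag{3}$$
*then the following statements hold.*

1. *With probability at least $1-C/n$, $\hat{\mathcal D}_{kl}=\mathcal D_{kl}$ for all $k<l$.*
2. *Under (A6), for any $h>0$, $\ \mathcal R(\check\delta_h)\le CMq/\sqrt n$.*
3. *Under (A7), for any $h>h_0$,*
$$\mathcal R(\check\delta_h)\le\frac C{N_0}\Big\{\frac1{\sqrt n}+\frac{\sqrt q}{(n\log n)^{3/2}}\Big\}+Ce^{-cq_0}.$$

When $p\ge n$, condition (3) is the signal requirement of [19], up to its constant. Part 2 replaces the rate $q(\log p/n)^{2/5}$ by $q/\sqrt n$. For two classes and fixed $N_0$, part 3 gives the parametric rate throughout $C\log n\le q\le n^2\log^3n$.

We turn to lower bounds, with $K=2$ and $h>1$. Let $\mathcal P$ be the set of models satisfying (A1)–(A5) with $|\mathcal D|=q$ and $N_0\ge N$. Let $\mathcal P_6$ and $\mathcal P_7$ be the subsets satisfying (A6) and (A7). To leave room for perturbations, we take $\zeta,U\ge2$, $u\le1/2$, $c_1\le1/4$, $c_2\ge3/4$, and $V,\kappa,M$ larger than a constant depending on $h$. Write $\mathcal R^*(\cdot)=\inf_{\hat\delta}\sup\mathcal R(\hat\delta)$ for the minimax risk over a set of models.

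**Theorem 2.** *There is $c_h>0$, depending only on $h$, such that for $3\le q\le p$ and $\sqrt{\log(pn)/n}\le N\le c_h$:*

1. *$\mathcal R^*(\mathcal P)\ge c$.*
2. *$\mathcal R^*(\mathcal P_6)\ge c\min\{1,q/\sqrt n\}$.*
3. *$\mathcal R^*(\mathcal P_7)\ge c\min\{1,r_n/N\}+e^{-Cq}$. This holds even if the coordinates are known to be independent.*

By part 1, Theorem 2 of [19] cannot hold uniformly under (A1)–(A5) alone, for RNSC or for any other method. Its proof bounds the probability that a sum is near zero by the probabilities that its summands are near zero, which overlooks cancellation. The summands (2) are constant in each tail, so they can cancel exactly with positive probability. An assumption such as (A6) or (A7) is therefore unavoidable.

Theorems 1 and 2 together give the following.

**Corollary 1.** *In the setting of Theorem 2, let $M$ be fixed and $N\ge C_0\sqrt{\log(pn)/n}$.*

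1. *We have $\mathcal R^*(\mathcal P_6)\asymp\min\{1,q/\sqrt n\}$. If $q\ge C\log n$, then $\mathcal R^*(\mathcal P_7)\asymp\min\{1,r_n/N\}$. DRNSC attains both rates.*
2. *As $n\to\infty$, uniform consistency over $\mathcal P_6$ is possible if and only if $q=o(\sqrt n)$. Over $\mathcal P_7$ it is possible if and only if*
$$q\to\infty\quad\text{and}\quad q=o\big(N^2(n\log n)^3\big).$$

The exponent three reflects smoothness. The Huber loss has two bounded derivatives, and averaging over a bounded test density supplies a third. A density that jumps where the loss changes from quadratic to linear prevents any further gain.

Our arguments also sharpen the guarantee for the unmodified RNSC.

**Theorem 3.** *Suppose (A1)–(A5) hold. Let $H=v^2/\epsilon$ and $\Lambda=C_1\sqrt n\,\epsilon$, where $C_1$ is a sufficiently large constant and $0<\epsilon\le c$. With probability at least $1-Cp\,e^{-cn\epsilon^2}$, the conditional probability of $\hat\delta_h(\mathbf X_*)\ne\delta_h(\mathbf X_*)$ given the training data is at most*

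1. *$CM(1+hq)\epsilon$ under (A6), with constants that do not depend on $h$;*
2. *$Cq\epsilon/(N_0\sqrt{q_0})+Ce^{-cq_0}$ under (A7), if $h>h_0$.*

Take two classes, $p\ge n$, fixed $N_0$, and $\epsilon$ a large multiple of $\sqrt{\log p/n}$. Part 2 then gives consistency when $q\to\infty$ and $q\log p=o(n)$. Hence heavy tails of the test point do not force a sparser model than Gaussian noise does.

## 4. Discussion

The sparsity needed to learn the Huber centroid rule is governed by the dependence among the relevant predictors and by the smoothness of the loss. As in [19], the target is $\delta_h$. Our upper bounds also control the difference between the misclassification rates of the fitted rule and of $\delta_h$, but they do not compare $\delta_h$ with the Bayes rule. Indeed, the models behind the term $r_n/N$ in Theorem 2 have skewed noise, and $\delta_h$ classifies them poorly.

The lower bounds are for two classes and fixed $h>1$, and the constants in the two exponential terms are not matched. We have not studied DRNSC numerically, and a practical choice of $\gamma$ remains to be developed.

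## Appendix A: Proof of theoretical results

Section A.1 treats a single summand. Section A.2 combines the summands and proves the upper bounds, and Section A.3 proves the lower bounds. Tensors carry the Hilbert–Schmidt norm, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

### A.1. Necessary lemmas

**Proposition 1** (Theorem 5 in [9], in the form of Proposition 2 in [19]). *Consider $m$ i.i.d. variables with variance at most $v^2$, and let $0<\epsilon\le v/\sqrt8$. The Huber estimator with parameter $v^2/\epsilon$ differs from their mean by at least $4\epsilon$ with probability at most $2\exp(-m\epsilon^2/v^2)$.*

By (A1), (A2) and (A5), the variables $X_j$, $X_j^2$ and the coordinates of $W_{ij}$ have variance at most $v^2$ given the labels.

**Lemma 1.** *The following hold uniformly in $x$.*

(a) *The function $s(x;\cdot)$ is $Ch$-Lipschitz on $\Theta'$, with $C$ free of $h$.*

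(b) *$|s_b-\bar s|\le Cb$, $\|\nabla s_b\|\le C$, and $\|\nabla^rs_b\|\le Cb^2(2/b)^r$ for all $r\ge2$.*

(c) *For every density $g\le V$ and every $\theta$, $\ |\int(s_b-\bar s)(x;\theta)g(x)dx|\le Cb^3$.*

(d) *The function $\operatorname{sign}(\theta_2-\theta_1)s(\cdot;\theta)$ is nondecreasing. If $|x-\theta_i|\le(h-\iota)\sigma$ for some $i\in\{1,2\}$ and $\iota>0$, then $|\partial_xs|\ge2\sigma^{-1}\min\{|\theta_2-\theta_1|/\sigma,\iota\}$.*

*Proof of Lemma 1.* Put $z_i=(x-\theta_i)/\sigma$. Part (a) follows from the integral in (2), since $|\psi_h|\le h$ and $|\partial_\sigma\{\sigma^{-1}\psi_h(y/\sigma)\}|\le2h/\sigma^2$. Part (d) follows from $\partial_xs=2\{\psi_h(z_1)-\psi_h(z_2)\}/\sigma$.

If $|x|>\zeta+1+2Uh$, then $s(x;\theta)=2h\operatorname{sign}(x)(\theta_2-\theta_1)/\sigma$ on $\Theta'$, which is smooth in $\theta$. The remaining $x$ form a bounded set, and $f_h'$ is Lipschitz. Hence $\bar s(x;\cdot)$ and its gradient are Lipschitz, uniformly in $x$. This gives the first two bounds in (b).

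Bernstein's inequality for band-limited functions gives $\|\partial^\alpha J\|_1\le\|J\|_1$ for every multi-index $\alpha$. Placing two derivatives on $\bar s$ and the rest on $J_b$, we bound each of the $3^r$ entries of $\nabla^rs_b$ by $Cb^{2-r}$. This proves (b).

For (c), each second derivative of $\bar s$ has the form
$$a_0(x,\theta)+a_1(x,\theta)1\{|z_1|\le h\}+a_2(x,\theta)1\{|z_2|\le h\}.$$
The coefficients vanish outside $\Theta'$, and are bounded and Lipschitz in $\theta$, uniformly in $x$. For $\theta,\theta'\in\Theta'$, the indicators differ on a set of $x$ of length at most $C\|\theta-\theta'\|$. As $g\le V$, the function $F(\theta)=\int\bar s(x;\theta)g(x)dx$ has a $C$-Lipschitz Hessian. The kernel $J$ integrates to one and its moments of orders one and two vanish. Taylor's formula therefore gives $|F*J_b-F|\le Cb^3$. □

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. vectors with mean $d$ and $\mathrm E\|\xi_1\|^2=\tau^2$. For $r\le m$, let $\mathcal U_r$ be the average of $\xi_{i_1}\otimes\dots\otimes\xi_{i_r}$ over distinct indices. Then $\mathrm E\,\mathcal U_r=d^{\otimes r}$ and*
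$$\mathrm E\|\mathcal U_r\|^2\le(\|d\|^2+r\tau^2/m)^r.$$

*Proof of Lemma 2.* The mean follows from independence. Write $\mathcal U_r$ as the average, over sets $I$ of size $r$, of the symmetrized products $\xi_I=\operatorname{Sym}\bigotimes_{i\in I}\xi_i$. If $|I\cap I'|=a$, conditioning on the shared vectors gives
$$\mathrm E\langle\xi_I,\xi_{I'}\rangle=\mathrm E\|\operatorname{Sym}(\xi_1\otimes\dots\otimes\xi_a\otimes d^{\otimes(r-a)})\|^2\le\tau^{2a}\|d\|^{2(r-a)}.$$
The proportion of pairs with $|I\cap I'|=a$ is at most $\binom ra(r/m)^a$. Summing over $a$ proves the bound. □

Suppose now that (3) holds. By Hoeffding's inequality, the event $\mathcal E_0=\{\min_kn_k\ge c_1n/2\}$ has probability at least $1-C/n$. Since $N_0\le2\zeta$, a large $C_0$ ensures that on $\mathcal E_0$,
$$m\ge c_1n/10\ge40\log(pn),\qquad16\epsilon_1\le N_0. \tag{4}$$
In particular, Proposition 1 applies with both $\epsilon_1$ and $\epsilon_2$.

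Let $\mathcal F$ be generated by the training labels and the observations used in the pilots. Let $\mathcal E\in\mathcal F$ be the event that $\mathcal E_0$ holds and $\|\tilde{\boldsymbol\theta}_j-\boldsymbol\theta_j\|\le7\epsilon_2$ for all $k<l$ and $j\in\mathcal D_{kl}$. A union bound gives
$$\Pr(\mathcal E^c)\le C/n+Cq/n^5. \tag{5}$$

**Lemma 3.** *Let $e_j(x)=T_j(x)-s(x;\boldsymbol\theta_j)$ for $j\in\mathcal D_{kl}$. There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and on $\mathcal E$,*
$$\mathrm E\big[\sup_xe_j(x)^2\mid\mathcal F\big]\le C/n,\qquad\big|\mathrm E[e_j(X_{*j})\mid\mathcal F,Y_*]\big|\le Cb^3.$$

*Proof of Lemma 3.* Condition on $\mathcal F$ and put $d=\boldsymbol\theta_j-\tilde{\boldsymbol\theta}_j$. Apply Lemma 2 with $\tau^2\le3v^2+\|d\|^2$. By (4), there is a constant $A$, free of $\gamma$, such that
$$\|d\|\le A\sqrt{\log n/n},\qquad(\mathrm E\|\mathcal U_{jr}\|^2)^{1/2}\le\big(A\sqrt{\log n/n}\big)^r\quad(r\le L).$$
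Take $\gamma_0=1/(2e^2A)$, and decompose
$$\begin{aligned}e_j(x)={}&\big\{s_b(x;\tilde{\boldsymbol\theta}_j)+\langle\nabla s_b(x;\tilde{\boldsymbol\theta}_j),d\rangle-s(x;\boldsymbol\theta_j)\big\}\\&+\langle\nabla s_b(x;\tilde{\boldsymbol\theta}_j),\mathcal U_{j1}-d\rangle+\sum_{r=2}^L\frac1{r!}\langle\nabla^rs_b(x;\tilde{\boldsymbol\theta}_j),\mathcal U_{jr}\rangle .\end{aligned}$$
We use Lemma 1(b) for each term. The first is at most $C\|d\|^2+Cb\le C/\sqrt n$ in absolute value. The supremum of the second has $L^2$ norm at most $C/\sqrt m$. The supremum of the third has $L^2$ norm at most
$$Cb^2\sum_{r\ge2}\frac{(2A\gamma\log n)^r}{r!}\le Cb^2n^{2A\gamma}\le C/\sqrt n .$$
This proves the first claim.

The mean of $T_j(x)$ is the Taylor polynomial of $s_b(x;\cdot)$ of degree $L$ at $\tilde{\boldsymbol\theta}_j$, evaluated at $\boldsymbol\theta_j$. Using $(L+1)!\ge((L+1)/e)^{L+1}$, we obtain
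$$|\mathrm ET_j(x)-s_b(x;\boldsymbol\theta_j)|\le Cb^2\frac{(2A\gamma\log n)^{L+1}}{(L+1)!}\le Cb^2e^{-L}\le Cb^3.$$
Given $Y_*$, the variable $X_{*j}$ is independent of the training data and has density at most $V$. Lemma 1(c) gives the second claim. □

### A.2. Proof of Theorems 1 and 3

Under (A7) we may write $\varepsilon_j=Q_j(Z_j)$ for $j\in\mathcal D$. Here $\mathbf Z\sim N(0,R)$, and $Q_j$ is the quantile function of $\varepsilon_j$ composed with $\Phi$. The next lemma is a version, for several observations, of a known inequality; see [11].

**Lemma 4.** *Let $\mathbf Z^1,\dots,\mathbf Z^t$ be independent copies of $\mathbf Z$, and let $G_j$ be a square-integrable function of $(Z_j^1,\dots,Z_j^t)$. Then $\operatorname{Var}(\sum_jG_j)\le\lambda\sum_j\operatorname{Var}(G_j)$.*

*Proof of Lemma 4.* Expand $G_j$ in orthonormal products of Hermite polynomials, with coefficients $a_{j\alpha}$, and let $a_\alpha=(a_{j\alpha})_j$. Then
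$$\operatorname{Var}\Big(\sum_jG_j\Big)=\sum_{\alpha\ne0}a_\alpha^TR^{\circ|\alpha|}a_\alpha,$$
where $\circ$ denotes the entrywise product. By Schur's product theorem, $\lambda I-R^{\circ r}=(\lambda I-R)\circ R^{\circ(r-1)}$ is positive semidefinite for $r\ge1$. Finally, $\sum_{\alpha\ne0}a_{j\alpha}^2=\operatorname{Var}(G_j)$. □

**Lemma 5.** *Assume (A1)–(A5), (A7) and $h>h_0$. Let $\emptyset\ne B\subset\mathcal D_{kl}$, and let $T\ge0$ be a function of the training data and $(X_{*j})_{j\in\mathcal D\setminus B}$. Then*
$$\Pr(|S_{kl}(\mathbf X_*)|\le T)\le\frac{C\,\mathrm ET}{N_0\sqrt{|B|}}+e^{-c|B|}.$$

*Proof of Lemma 5.* Let $\mathbf Z$ be the Gaussian vector of the test point. Put $\iota=(h-h_0)/2$ and $\varrho=1-(1+\iota)^{-2}$. Choose $z_0$ with $\Pr(|Z_j|>z_0)=\varrho/2$. By Chebyshev's inequality, the interval
$$I_j=\{z:|z|\le z_0,\ |Q_j(z)|\le(1+\iota)\sigma_j\}$$
has Gaussian measure at least $\varrho/2$, and hence length at least $\varrho$.

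The function $d_j(z)=\min\{1,\operatorname{dist}(z,I_j^c)\}$ is 1-Lipschitz, is at most $1_{I_j}$, and satisfies $\mathrm Ed_j(Z_j)\ge c$. The sum $\sum_{j\in B}d_j(Z_j)$ is a $\sqrt{\lambda|B|}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, there is $c'>0$ such that
$$\mathcal G=\big\{\#\{j\in B:Z_j\in I_j\}\ge c'|B|\big\}\quad\text{satisfies}\quad\Pr(\mathcal G^c)\le e^{-c|B|}.$$

Define the unit vector $w$ by $w_j=\operatorname{sign}(\mu_{jl}-\mu_{jk})/\sqrt{|B|}$ on $B$ and $w_j=0$ elsewhere. Write
$$\mathbf Z=\xi w+\mathbf Z^\perp,\qquad\xi=w^TR^{-1}\mathbf Z/(w^TR^{-1}w).$$
Then $\xi$ is Gaussian with variance at least $1/\lambda$, and is independent of $\mathbf Z^\perp$. Condition on the training data, $Y_*$ and $\mathbf Z^\perp$. This fixes $T$. By Lemma 1(d), $S_{kl}(\mathbf X_*)=\Gamma(\xi)$ for a nondecreasing function $\Gamma$.

If $Z_j\in I_j$, the definition of $h_0$ places $X_{*j}$ within $(h-\iota)\sigma_j$ of $\mu_{jk}$ or $\mu_{jl}$. Lemma 1(d) and $N_0\le2\zeta$ then give $|\partial_xs(X_{*j};\boldsymbol\theta_j)|\ge cN_0$. By (A4), $Q_j'\ge\phi/V$ almost everywhere. Hence $\Gamma'(\xi)\ge cN_0\sqrt{|B|}$ for almost every $\xi$ at which $\mathcal G$ holds.

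Since $\Gamma$ is nondecreasing, $\int_{\{|\Gamma|\le T\}}\Gamma'\le2T$. The set of $\xi$ on which both $\mathcal G$ and $|\Gamma|\le T$ hold thus has Lebesgue measure at most $CT/(N_0\sqrt{|B|})$. The density of $\xi$ is at most $\sqrt\lambda$, and taking expectations completes the proof. □

*Proof of Theorem 1.* Given labels in $\mathcal E_0$, Proposition 1 shows that $|\tilde\mu_{jk}-\mu_{jk}|<4\epsilon_1$ for all $j,k$, with probability at least $1-2K/n$. Together with (4), this proves part 1.

Parts 2 and 3 are trivial if $q>n^4$. Otherwise, by (5), both $\mathcal E$ and correct selection hold outside an event of probability $C/n$. This term is absorbed in either bound. When selection is correct,
$$\hat S_{kl}(\mathbf x)-S_{kl}(\mathbf x)=e_0+\sum_{j\in\mathcal D_{kl}}e_j(x_j),\qquad e_0=2\log\frac{\pi_k\hat\pi_l}{\hat\pi_k\pi_l},$$
and $\mathrm E(|e_0|1_{\mathcal E})\le C/\sqrt n$. The classifiers agree whenever $|\hat S_{kl}-S_{kl}|<|S_{kl}|$ for every pair. It therefore suffices to bound, for each pair,
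$$p_{kl}=\Pr\Big(|S_{kl}(\mathbf X_*)|\le1_{\mathcal E}\Big|e_0+\sum_{j\in\mathcal D_{kl}}e_j(X_{*j})\Big|\Big).$$
This expression does not involve the selected sets.

Under (A6), condition on the training data and apply Lemma 3:
$$p_{kl}\le M\,\mathrm E\Big[1_{\mathcal E}\Big(|e_0|+\sum_{j\in\mathcal D_{kl}}\sup_x|e_j(x)|\Big)\Big]\le CMq/\sqrt n .$$
This proves part 2.

For part 3 we may assume $q_0\ge2$. Split $\mathcal D_{kl}$ into sets $B_1,B_2$, each containing at least a third of its $q_{kl}$ elements. Put
$$T^{(i)}=2\cdot1_{\mathcal E}\Big(|e_0|+\Big|\sum_{j\in B_i}e_j(X_{*j})\Big|\Big).$$
Given $\mathcal F$ and $Y_*$, the variable $e_j(X_{*j})$ depends only on the $j$th coordinates of independent noise vectors. Lemmas 3 and 4 give
$$\mathrm ET^{(i)}\le C\big(\sqrt{q_{kl}/n}+q_{kl}b^3\big).$$
Now $T^{(1)}$ does not involve the test coordinates in $B_2$, and $T^{(2)}$ does not involve those in $B_1$. Two applications of Lemma 5 yield
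$$p_{kl}\le\sum_{i=1}^2\Pr\big(|S_{kl}(\mathbf X_*)|\le T^{(i)}\big)\le\frac C{N_0}\Big(\frac1{\sqrt n}+\sqrt{q_{kl}}\,b^3\Big)+2e^{-cq_{kl}}.$$
Since $q_0\le q_{kl}\le q$, part 3 follows. □

*Proof of Theorem 3.* By Hoeffding's inequality and Proposition 1, with the stated probability we have, for all $j,k$,
$$|\hat\pi_k-\pi_k|\le\epsilon,\qquad|\tilde\mu_{jk}-\mu_{jk}|<4\epsilon,\qquad|\tilde Q_{jk}-\mu_{jk}^2-\sigma_j^2|<4\epsilon .$$
On this event $|\tilde\sigma_j^2-\sigma_j^2|\le C\epsilon$. For large $C_1$ and small $\epsilon$, every shrinkage level lies between $8\epsilon$ and $C\epsilon$. Thus $|\hat\mu_{jk}-\mu_{jk}|\le C\epsilon$ for all $j$, and $\hat\mu_{jk}=\tilde\mu_j$ for $j\notin\mathcal D$.

The coordinates outside $\mathcal D$ cancel from every estimated score difference. By Lemma 1(a), that difference is within $t=C(1+hq)\epsilon$ of $S_{kl}(\mathbf x)$ for every $\mathbf x$. Disagreement therefore implies $|S_{kl}(\mathbf X_*)|\le t$ for some pair. Apply (A6) for part 1, and Lemma 5 with $B=\mathcal D_{kl}$ and $T=t$ for part 2. □

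### A.3. Proof of Theorem 2

We need three facts from approximation theory and a two-point bound.

**Proposition 2.** *Let $E_d(F)$ be the error of best uniform approximation of a continuous function $F$ on $[-\tau,\tau]$ by polynomials of degree at most $d$, where $d\ge4$. With absolute constants:*

(a) *$E_d(|t|^3)\ge c(\tau/d)^3$ (Bernstein [2]).*

(b) *$E_d(F)\le C\operatorname{Lip}(F''')(\tau/d)^4$ (Jackson's theorem; see [8]).*

(c) *There are probability measures $\nu_0,\nu_1$ on $[-\tau,\tau]$, with equal moments up to order $d$, such that $\int F\,d\nu_0-\int F\,d\nu_1=2E_d(F)$ (duality; see [17, 4]).*

**Lemma 6.** *Suppose two models have $\pi_1\ge1/4$ and the same class-1 law $G$, and their training samples are within $1/2$ in total variation. Let $\delta^0,\delta^1$ be their population rules. Then every classifier has risk at least $G(\delta^0\ne\delta^1)/16$ in one of the two models.*

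*Proof of Lemma 6.* For each training sample, $G(\hat\delta\ne\delta^0)+G(\hat\delta\ne\delta^1)\ge G(\delta^0\ne\delta^1)$. Integrate against the minimum of the two training laws, which has mass at least $1/2$. The two risks then sum to at least $G(\delta^0\ne\delta^1)/8$. □

*Proof of Theorem 2.* In all models below, $\boldsymbol\mu_1=0$ and the irrelevant predictors are independent standard normal variables. Constants depend only on $h$, and $c_h$ is chosen last. A small $c_h$ also forces $n$ to be large. Write $S=S_{12}$ and $s_\Delta(x)=s(x;0,\Delta,1)$. By (2),
$$s_\Delta(x)=2h\Delta\ \text{ for }x\ge h+\Delta,\qquad s_\Delta(x)=-2h\Delta\ \text{ for }x\le-h. \tag{6}$$

**Step 1: ties.** Split $\mathcal D=A\cup B$ with $|A|=\lfloor q/2\rfloor$. Set $\mu_{j2}=|B|/|A|\in[1,2]$ on $A$ and $\mu_{j2}=1$ on $B$. Use standard normal marginals, and compare the two priors $\pi_1=1/2\pm1/(8n)$. The training laws are within $1/4$ in total variation.

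Consider the event that $X_j>h+2$ for all $j\in A$ and $X_j<-h$ for all $j\in B$. On it the summands of $S$ cancel by (6), so the two rules disagree. If the noise equals one normal variable throughout $A$ and an independent one throughout $B$, the event has class-1 probability at least $c$. Lemma 6 gives part 1. If all coordinates are independent, the same argument gives
$$\mathcal R^*(\mathcal P_7)\ge e^{-Cq}. \tag{7}$$

**Step 2: the margin class.** Let $A,B\subset\mathcal D$ be disjoint sets of size $q'=\lfloor(q-1)/2\rfloor$. Let the noise equal $Z$ on $A$, $Z'$ on $B$, and $\xi$ on the remaining one or two coordinates. These three variables are independent, and $Z,Z'$ are standard normal. The variable $\xi$ is symmetric with variance one. Its density is supported on $[-h',h']$, where $h'=(1+h)/2$, and is bounded away from zero and infinity there. Such a density exists because $h'>1$.

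Take equal priors. In model 0, let $\mu_{j2}=1$ on $\mathcal D$. In model 1, increase $\mu_{j2}$ by $n^{-1/2}$ on $A$. Given $Y_*,Z,Z'$, the score has slope at least $c$ in $\xi$, by Lemma 1(d). Both models thus satisfy (A6). The training laws have Kullback–Leibler divergence $1/4$, so Lemma 6 applies by Pinsker's inequality.

In class 1, on the event $\{Z>h+2,\ Z'<-h\}$, the two scores are
$$S^0=(q-2q')s_1(\xi),\qquad S^1=S^0+2hq'/\sqrt n .$$
The function $s_1$ is 2-Lipschitz, is strictly increasing on $[-h',h']$, and vanishes at $1/2$. Hence $S^0<0<S^1$ when $0<1/2-\xi<\min\{1,hq'/(2\sqrt n)\}$. This proves part 2.

**Step 3: a family of densities.** From now on the coordinates are independent. The functions $1,x,x^2,\psi_h$ are linearly independent. We can therefore choose $\chi,\varphi\in C_c^\infty(\mathbb R)$ whose integrals against them are $(0,0,0,1)$ and $(0,0,1,0)$, respectively. Let $g_*$ be either $\phi$ or
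$$g^\dagger(x)=\Big(1-\frac1{2h^2}\Big)\frac1{\sigma_0}\phi\Big(\frac x{\sigma_0}\Big)+\frac1{4h^3}1_{[-h,h]}(x),$$
where $\sigma_0$ is chosen to make the variance one. Put $g_{a,t}=g_*+a\chi+t\varphi$.

There is $a_0\in(0,1/2]$ such that $g_{a,t}\ge g_*/2$ whenever $|a|,|t|\le a_0$. These densities satisfy (A4) and (A5), and have mean zero, variance $1+t$ and $\int\psi_hg_{a,t}=a$. By (2), for $|t|\le N$,
$$\sup_x|s(x;0,N,1+t)-2N\psi_h(x)|\le CN^2. \tag{8}$$
For small $N$, the variable $s(\varepsilon;0,N,1+t)$ with $\varepsilon\sim g_{a,t}$ is thus bounded by $CN$, has mean $2Na+O(N^2)$, and has variance of order $N^2$. The same is true if $t$ is random in $[-N,N]$. The Berry–Esseen error for a sum of $q$ independent variables of this kind is at most $C/\sqrt q$.

**Step 4: the term $1/(N\sqrt n)$.** Take $g_*=\phi$ and $A\subset\mathcal D$ with $|A|=\lfloor q/3\rfloor$. Use the density $g_{a_0,0}$ on $A$ and $g_{a,0}$ on $\mathcal D\setminus A$. Let $\Sigma=\sum_{j\in\mathcal D}s_N(\varepsilon_j)$. By (8), its mean is negative at $a=-a_0$ and positive at $a=a_0$. Choose $a$ so that $\mathrm E\Sigma=0$.

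Model 0 has $\mu_{j2}=N$ on $\mathcal D$. Model 1 increases $\mu_{j2}$ on $A$ by $\eta=c'/\sqrt{nq}\le N$. The two models share a prior, to be chosen below. The density $g_{a_0,0}$ has finite Fisher information for location, so the squared Hellinger distance between the training laws is at most $Cnq\eta^2$. For small $c'$, their total variation distance is at most $1/2$, whatever the prior.

In class 1, the score of model 1 exceeds that of model 0 by
$$\Xi=2\sum_{j\in A}\int_N^{N+\eta}\psi_h(\varepsilon_j-y)\,dy.$$
Each summand is bounded by $2h\eta$ and has mean at least $2\eta(a_0-2N)\ge\eta a_0$. Put $w=\eta a_0|A|/2\asymp\sqrt{q/n}$. Hoeffding's inequality gives $\Pr(\Xi\le w)\le e^{-cq}$. By the Berry–Esseen bound, there is $C_2$ such that, for $C_2N\le\ell\le N\sqrt q$,
$$\Pr(-\ell\le\Sigma<0,\ \Xi>w)\ge\frac{c\ell}{N\sqrt q}-\frac C{\sqrt q}\ge\frac{c\ell}{2N\sqrt q}.$$

Suppose $q\ge C_2^2$, and take $\ell=\max\{w,C_2N\}$, which lies in this range. Cover $[-\ell,0)$ by $\lceil\ell/w\rceil$ consecutive intervals of length $w$, starting from zero. One of them, say $[-t_0-w,-t_0)$ with $0\le t_0\le C_2N$, satisfies
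$$\Pr(-w\le\Sigma+t_0<0,\ \Xi>w)\ge\frac{cw}{N\sqrt q}\ge\frac c{N\sqrt n}.$$
Choose the prior so that $-2\log(\pi_1/\pi_2)=t_0$. For small $c_h$, we have $\pi_1\in(1/4,3/4)$. The two scores have opposite signs on the last event, so Lemma 6 gives
$$\mathcal R^*(\mathcal P_7)\ge c/(N\sqrt n). \tag{9}$$
For $q<C_2^2$, (9) follows from (7).

**Step 5: the term $\sqrt q/\{N(n\log n)^{3/2}\}$.** By (9), we may assume $q\ge n^2$. Take $g_*=g^\dagger$, equal priors, and $\mu_{j2}=N$ on $\mathcal D$. Put
$$d=\lceil2\log q\rceil,\qquad\tau=c''\sqrt{d/n},\qquad\Psi_a(t)=\int s(x;0,N,1+t)g_{a,t}(x)\,dx.$$
Since $N\ge\sqrt{\log(pn)/n}$, a small $c''$ ensures that $\tau\le N/(2h)$. We claim that, for $|a|\le a_0$ and on $[-\tau,\tau]$,
$$\Psi_a(t)=-|t|^3/96+F_a(t),\qquad\operatorname{Lip}(F_a''')\le C. \tag{10}$$

To see this, write $\sigma=\sqrt{1+t}$. For any Schwartz function $G$,
$$\int f_h\Big(\frac{x-\mu}\sigma\Big)G(x)dx=\sigma\int f_h(z)G(\mu+\sigma z)dz$$
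is smooth in $(\mu,\sigma)$. This covers every component of $g_{a,t}$ except the uniform one. For that component,
$$\int_{-h}^hf_h\Big(\frac{x-\mu}\sigma\Big)dx=\frac1{3\sigma^2}\sum_\pm\Big\{(h\pm\mu)^3-\big(h(1-\sigma)\pm\mu\big)_+^3\Big\}.$$
When $\mu=N$, neither positive part changes branch, because $h|1-\sigma|\le N/2$. When $\mu=0$, the positive parts contribute to $\Psi_a$ the term
$$-\frac{(1-\sigma)_+^3}{6\sigma^2}=-\frac{(-t)_+^3}{6\sigma^2(1+\sigma)^3}.$$
This differs from $-(-t)_+^3/48$ by a smooth multiple of $(-t)_+^4$. As $(-t)_+^3=(|t|^3-t^3)/2$, (10) follows.

Take $\nu_0,\nu_1$ from Proposition 2(c) for the function $|t|^3$. They do not depend on $a$. By (8) and continuity, we can choose $a\in[-a_0,a_0]$ with $\int\Psi_a\,d\nu_0=0$. Matching moments, (10) and Proposition 2(a, b) give
$$\beta:=\int\Psi_a\,d\nu_1\ge c(\tau/d)^3-C(\tau/d)^4\ge c(nd)^{-3/2}.$$

For $i=0,1$, draw $t_j$, $j\in\mathcal D$, independently from $\nu_i$, and give coordinate $j$ the noise density $g_{a,t_j}$. Let $\mathbb P_i$ be the joint law of the parameters, the training data and $\mathbf X_*$, conditional on $Y_*=1$. The true score $S(\mathbf X_*)$ is a sum of $q$ i.i.d. variables as in Step 3. They have mean $0$ under $\mathbb P_0$ and mean $\beta$ under $\mathbb P_1$. The Berry–Esseen bound gives
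$$\mathbb P_1(\delta_h(\mathbf X_*)=2)-\mathbb P_0(\delta_h(\mathbf X_*)=2)\ge c\min\{1,\sqrt q\,\beta/N\}-C/\sqrt q. \tag{11}$$

We next compare the laws of the observed data, including $\mathbf X_*$. Given the labels, the columns are independent, and column $j\in\mathcal D$ amounts to $n+1$ draws from $g_{a,t_j}$. For a fixed $t$, their likelihood ratio against $g_{a,0}$ is
$$\prod_{i=1}^{n+1}\Big(1+t\frac{\varphi(x_i)}{g_{a,0}(x_i)}\Big)=\sum_rt^rP_r,$$
where $P_r$ is the $r$th elementary symmetric polynomial in the ratios $\varphi(x_i)/g_{a,0}(x_i)$. Under $g_{a,0}$ these ratios are independent and centered, with variance at most $I=2\int\varphi^2/g_*$. Hence $\|P_r\|_2^2\le\binom{n+1}rI^r$.

The terms with $r\le d$ cancel between the two mixtures. For small $c''$, the total variation distance in one column is therefore at most
$$\sum_{r>d}\tau^r\|P_r\|_2\le\sum_{r>d}\Big(\frac{e(n+1)I\tau^2}d\Big)^{r/2}\le e^{-d}.$$
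Over all columns it is at most $qe^{-d}\le1/q$. The probabilities of $\{\hat\delta(\mathbf X_*)=2\}$ under $\mathbb P_0$ and $\mathbb P_1$ thus differ by at most $1/q$, for any classifier $\hat\delta$. With (11), this gives
$$\sum_{i=0}^1\mathbb P_i\big(\hat\delta(\mathbf X_*)\ne\delta_h(\mathbf X_*)\big)\ge c\min\Big\{1,\frac{\sqrt q}{N(nd)^{3/2}}\Big\}-\frac C{\sqrt q}.$$

If $q\le n^4$, then $d\le9\log n$. If $q>n^4$, then $\sqrt q\,(nd)^{-3/2}\ge q^{1/8}d^{-3/2}\ge c$. In both cases the first term is at least
$$c\min\Big\{1,\frac{\sqrt q}{N(n\log n)^{3/2}}\Big\}\ge\frac c{\sqrt n\,(\log n)^{3/2}},$$
which dominates $C/\sqrt q\le C/n$. Since $\pi_1=1/2$, the maximal risk is at least a quarter of the sum of the two probabilities. Combining this bound with (7) and (9) proves part 3. □
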